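# The Valency Hierarchy of Categorial Dependency Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the generative power and the parsing cost of Categorial Dependency Grammars (CDG) depend on their rank, the number $k$ of pairs of dual valencies available for discontinuous dependencies. We show that each additional pair yields new languages. The separation persists when words may be erased. Thus the languages of pushdown vector addition systems, with silent moves and acceptance by zero counters, form a strict hierarchy by dimension. Free word order over $m$ letters needs rank $m/2$, up to an additive error of 2. Finally, the language of a fixed CDG of rank $k$ is recognizable in time $O(n^{\omega(k+1)+\epsilon})$, where $\omega$ is the exponent of matrix multiplication. Under the Clique hypothesis, the exponent cannot in general be lowered below $\omega(k-1)$.

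**Keywords:** Categorial grammar, Dependency grammar, Discontinuous dependencies, Pushdown vector addition systems, Language hierarchies, Parsing complexity.

## 1. Introduction

This paper asks what one more kind of discontinuous dependency adds to a grammar, and what it costs. Categorial Dependency Grammars (*CDG*, Dekhtyar et al., 2015) build projective dependencies by categorial elimination rules. They build discontinuous ones by pairing dual *valencies*, which are listed in the *potentials* of the types. We call the number of dual pairs used by a grammar its *rank*. Béchet and Foret (2016) infer simple K-star CDG of rank 0, which are context-free, and leave potentials aside. Any treatment of the full formalism meets a prior question: does some fixed rank suffice, or is the rank a property of the language?

A pair of valencies behaves as a counter that cannot be tested for zero, and CDG correspond to pushdown automata with such counters (Dekhtyar and Karlov, 2015). Without a pushdown, hierarchies of counter languages have long been studied (Greibach, 1978; Jantzen, 1979). A pushdown changes the problem, since it can hold the contents of counters while these serve another purpose. With silent moves, the counters can also take values far beyond the length of the sentence, so counting configurations no longer gives a lower bound. To our knowledge, the strictness of the hierarchy had not been established, either for CDG or for these automata.

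We prove three results.

- For every $k\ge1$, there is a language of rank $k$ that is not a homomorphic image of any language of smaller rank (Theorem 10). It has a simple 2-star grammar of rank $k$.
- The language of free word order over $m\geq2$ letters has rank between $\lfloor m/2\rfloor-1$ and $\lfloor m/2\rfloor+2$ (Theorem 13).
- Each pair of valencies costs a factor of about $n^\omega$ in parsing. The exponent for rank $k$ is at most $\omega(k+1)$, and at least $\omega(k-1)$ under the Clique hypothesis (Theorems 14 and 15). For comparison, a chart parser in the style of Dekhtyar et al. (2015) keeps $2k$ numbers of unmatched valencies per item, and combining its items in pairs takes $O(n^{4k+3})$ steps.

The lower bounds on rank use the well-quasi-ordering and amalgamation of runs. These go back to Jančar (1990), were extended to grammar-controlled counters by Leroux et al. (2019), and were axiomatized by Anand et al. (2024). Our addition is to amalgamate with different multiplicities inside and outside a constituent. This is in the spirit of the interchange lemma of Ogden et al. (1985), with linear algebra in place of counting.

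Section 2 recalls CDG and relates them to grammars with counters. Section 3 shows how runs can be mixed. Section 4 establishes the hierarchy, Section 5 treats free word order, and Section 6 gives the parsing bounds. Appendix A contains the remaining proofs.

## 2. Background

### 2.1. Categorial Dependency Grammars

**Definition 1 (Types)** Let $\mathbf C$ be a finite set of dependency names. A *basic type* has the form $[l_m\backslash\cdots\backslash l_1\backslash H/r_1/\cdots/r_n]$, where $H\in\mathbf C$ and each argument is $d$ or $d^*$ for some $d\in\mathbf C$. Each name $d$ gives two *dual pairs* of valencies, $(\swarrow d,\nwarrow d)$ and $(\nearrow d,\searrow d)$. A *potential* is a string of valencies. A *type* $\alpha^P$ is a basic type $\alpha$ with a potential $P$.

**Definition 2 (Calculus)** We identify $C$ with $[C]$. The left rules are

$\mathbf{L^l}$. $C^{P_1}[C\backslash\beta]^{P_2}\vdash[\beta]^{P_1P_2}$

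$\mathbf{I^l}$. $C^{P_1}[C^*\backslash\beta]^{P_2}\vdash[C^*\backslash\beta]^{P_1P_2}$

$\mathbf{\Omega^l}$. $[C^*\backslash\beta]^{P}\vdash[\beta]^{P}$

$\mathbf{D^l}$. $\alpha^{P_1(\swarrow d)P(\nwarrow d)P_2}\vdash\alpha^{P_1PP_2}$, if $P$ contains neither $\swarrow d$ nor $\nwarrow d$.

The right rules mirror these. In particular, $\mathbf{D^r}$ pairs $\nearrow d$ with a later $\searrow d$.

**Definition 3 (CDG and rank)** A CDG $G$ assigns finitely many types to each word of a finite vocabulary. A sentence belongs to $L(G)$ if some choice of types for its words reduces to the axiom $S$ with empty potential. The *rank* of $G$ is the number of dual pairs that occur in its lexicon. The family of languages of CDG of rank at most $k$ is denoted $\mathcal L_k$. The rank of a language is the least rank of a CDG generating it.

**Example 1** The following grammar of rank 1 generates $\{a^nb^nc^n\mid n\geq1\}$:

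$$a\mapsto[S/S]^{\nearrow d},\ [S/T]^{\nearrow d}\qquad b\mapsto[T/C]^{\searrow d},\ [T/C/T]^{\searrow d}\qquad c\mapsto[C].$$

A grammar with no iterated arguments, and with no two equal consecutive arguments on the same side, is *simple K-star* for every $K\ge2$ in the sense of Béchet and Foret (2016). We apply this notion to the basic parts of the types.

### 2.2. Counter Grammars

**Definition 4 (Counter grammar)** A *$k$-counter grammar* is a context-free grammar in which every terminal $\gamma$ has a *label* in $\Sigma\cup\{\varepsilon\}$ and an *effect* $\delta(\gamma)\in\mathbb Z^k$. Terminals labelled $\varepsilon$ are *silent*.

Labels and effects extend to strings by concatenation and addition. A string is *balanced* if its effect is $0$ and the effect of each of its prefixes lies in $\mathbb N^k$. A *run* is a derivation tree of a balanced string, and its *sentence* is the label of that string. The *language* of the grammar is the set of sentences of its runs. The family of these languages is denoted $\mathcal E_k$.

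By the usual translation between grammars and pushdown automata, $\mathcal E_k$ is the family of languages of $k$-dimensional pushdown vector addition systems with silent moves, starting and accepting with zero counters (see Leroux et al., 2019).

**Lemma 5**

1. $\mathcal L_k\subseteq\mathcal E_k$.
2. If a $k$-counter grammar has no silent terminal and does not generate $\varepsilon$, its language has a simple 2-star CDG of rank at most $k$.
3. $\mathcal E_k$ is closed under rational transductions, and in particular under arbitrary homomorphisms.

The proof is standard. See Appendix A.

## 3. Mixing Runs

In this section we fix a $j$-counter grammar. The languages to which we apply it do not contain $\varepsilon$, so we assume Chomsky normal form. Every node of a run carries a rule $A\to BC$ or $A\to\gamma$.

A *context* for $A$ is a derivation tree of $A\Rightarrow^*\alpha A\beta$, where $\alpha$ and $\beta$ are possibly empty terminal strings. A context can be inserted above any node with nonterminal $A$.

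A left-to-right traversal of a run visits two *slots* for each node, one on entering it and one on leaving it. Inserting the context above the node puts $\alpha$ in its first slot and $\beta$ in its second.

**Definition 6 (Extension)** Let a run $\rho'$ be obtained from a run $\rho$ by inserting one context above each node. Number the slots of $\rho$ in order, and let $w_s$ be the string put in slot $s$. The *excess* after slot $s$ is
$$e_s=\delta(w_1\cdots w_s),\qquad e_0=0.$$
We call $\rho'$ an *extension* of $\rho$ if every $e_s$ lies in $\mathbb N^j$.

An extension always comes with a fixed choice of its contexts. Its final excess is $0$, because both runs are balanced.

**Lemma 7 (Finite basis)** Every set $T$ of runs has a finite subset $T_0$ such that each run of $T$ is an extension of a run of $T_0$.

This is a form of Lemma 3.3 of Leroux et al. (2019). Appendix A derives it from Kruskal's theorem.

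**Definition 8 (Interface)** Let $v$ be a node of $\rho$. The nodes of the subtree at $v$, including $v$, are *inner*. Their slots form an interval and are also called inner. The *interface* at $v$ of an extension is the vector of $\mathbb N^{2j}$ formed by its excess just before this interval and its excess just after it.

**Lemma 9 (Mixing)** Let $\rho_1,\dots,\rho_h$ be extensions of $\rho$, with interfaces $\iota_1,\dots,\iota_h$ at $v$. Let $\lambda,\mu\in\mathbb N^h$ satisfy
$$\sum_i\lambda_i\iota_i=\sum_i\mu_i\iota_i .$$
Above each node $u$ of $\rho$, and for each $i$, insert copies of the context that $\rho_i$ has at $u$. Use $\lambda_i$ copies if $u$ is inner and $\mu_i$ copies otherwise. At each node, nest the contexts in an arbitrary order, independently of the other nodes. The resulting tree is a run.

**Proof** The result is a derivation tree, so we only need to check that its string is balanced.

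Let $c_s$ be the counter value of $\rho$ at slot $s$. Let $w^i_s$ and $e^i_s$ be the inserted strings and the excesses of $\rho_i$. Since $\rho_i$ is a run, reading $w^i_s$ from $c_s+e^i_{s-1}$ keeps the counters nonnegative and leads to $c_s+e^i_s$.

Put $\kappa=\lambda$ if slot $s$ is inner, and $\kappa=\mu$ otherwise. We show by induction that the new string reaches slot $s$ with the value $c_s+\sum_i\kappa_ie^i_{s-1}$, without going negative.

Regard this value as $c_s$ plus one share for each copy of a context. Reading a copy of $w_s^i$ changes the share of that copy from $e^i_{s-1}$ to $e^i_s$. All other shares are nonnegative, whether or not their copies have been read. Hence the counters stay nonnegative in any order of reading, and the slot is left with the value $c_s+\sum_i\kappa_ie^i_s$.

A terminal of $\rho$ between two slots is read as in $\rho$, with a nonnegative vector added. The vector $\kappa$ changes only at the two ends of the inner interval. There, by hypothesis, the sum of the shares is the same for $\lambda$ and for $\mu$. At the end all excesses are $0$, so the counters are $0$. ■

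We call such a run a *$(\lambda,\mu)$-mix*. If $h>2j$, the interfaces are linearly dependent, so mixes with $\lambda\ne\mu$ exist.

## 4. The Valency Hierarchy

For $x\in\mathbb N^k$, write $a^x=a_1^{x_1}\cdots a_k^{x_k}$, and similarly for $b$, $c$ and $d$. Let $u^R$ be the mirror image of $u$. With vectors compared componentwise, define

$$L_k=\{\,a^x\,\#\,u\,\#\,b^yc^z\,\#\,u^R\,\#\,d^t\ \mid\ u\in\{0,1\}^*,\ y\le x,\ x-y+z=t\,\}.$$

The four symbols $\#$ divide a sentence into five *fields*. The mirror images will force the third field into a constituent, and $2k$ independent quantities must cross the boundary of that constituent.

**Theorem 10** For every $k\ge1$, the language $L_k$ has a simple 2-star CDG of rank $k$, and $L_k\notin\mathcal E_{k-1}$.

**Proof** Without the conditions on $x,y,z,t$, the language is context-free. Let $a_i$ and $c_i$ add 1 to counter $i$, and let $b_i$ and $d_i$ subtract 1 from it. A string is then balanced exactly when the conditions hold. Lemma 5(2) gives the CDG.

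Now suppose that a $j$-counter grammar with $j<k$ generates $L_k$. Call a sentence *tight* if $y=x$, and hence $t=z$. Let $T$ be the set of runs with tight sentences, and take $T_0$ from Lemma 7.

All sentences have four symbols $\#$, so an extension never inserts one. Each slot of a run $\rho\in T_0$ therefore lies in a definite field. The *increment* of an extension of $\rho$ in $T$ is the increase of the vector $(x,z)\in\mathbb N^{2k}$.

*Step 1: choosing a run.* Call $\rho\in T_0$ *thin* if the increments of its extensions in $T$ do not span $\mathbb Q^{2k}$. In that case, the vectors $(x,z)$ of these extensions lie in a proper affine subspace.

Call $\rho$ *periodic* if, for each slot of the second field, the labels of the strings put there by extensions in $T$ commute pairwise. Pairwise commuting words are powers of one word. So the words $u$ of these extensions lie in a set of the form $r_0^*u_1r_1^*\cdots u_\ell r_\ell^*$, which has only polynomially many words of each length.

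Since $T_0$ is finite, we can choose $(x,z)\in\mathbb N^{2k}$ outside all these subspaces and $u\in\{0,1\}^*$ outside all these sets. A run of the corresponding tight sentence extends some $\rho\in T_0$. This $\rho$ is neither thin nor periodic.

*Step 2: finding a constituent.* Two extensions of $\rho$ put strings with noncommuting labels in some slot of the second field. Let $v$ be the node of that slot.

Form two mixes of these extensions with $\lambda=\mu=(1,1)$. Use opposite nesting orders at $v$ and the same order at every other node. Both are runs, so both sentences belong to $L_k$.

The two sentences have the same length in each slot, and they can differ only in the two slots of $v$. Their second fields differ, so their fourth fields differ too. Hence the first slot of $v$ lies in the second field and its second slot lies in the fourth. It follows that every slot of the third field is inner for $v$, and no slot of the first or fifth field is.

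*Step 3: mixing.* Choose extensions $\rho_1,\dots,\rho_{2k}$ in $T$ with linearly independent increments $(\xi_i,\zeta_i)$. Their interfaces at $v$ lie in $\mathbb N^{2j}$, and $2j<2k$. So there is a nonzero $\nu\in\mathbb Z^{2k}$ with $\sum_i\nu_i\iota_i=0$. Write $\nu=\lambda-\mu$ with $\lambda,\mu\in\mathbb N^{2k}$.

Let $(x_0,z_0)$ be the vector of $\rho$. The letters $b_i,c_i$ are inserted only in inner slots, and the letters $a_i,d_i$ only in the other slots. All our extensions are tight. Hence a $(\lambda,\mu)$-mix has

$$x=x_0+\sum\mu_i\xi_i,\qquad y=x_0+\sum\lambda_i\xi_i,\qquad z=z_0+\sum\lambda_i\zeta_i,\qquad t=z_0+\sum\mu_i\zeta_i .$$

Its sentence belongs to $L_k$, so $y\le x$, that is, $\sum\nu_i\xi_i\le0$. A $(\mu,\lambda)$-mix gives the opposite inequality. Thus $\sum\nu_i\xi_i=0$ and $x=y$. Then $z=t$, so $\sum\nu_i\zeta_i=0$ as well. This contradicts the independence of the increments. ■

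**Corollary 11** For every $k\ge1$, we have $\mathcal L_{k-1}\subsetneq\mathcal L_k$ and $\mathcal E_{k-1}\subsetneq\mathcal E_k$. No single CDG language yields all CDG languages by rational transductions.

**Proof** The language $L_k$ separates both pairs of families. By Lemma 5, all rational transductions of a language of rank $k$ lie in $\mathcal E_k$, which does not contain $L_{k+1}$. ■

The rank of a language cannot be computed from a grammar for it, nor even approximated. The argument is the classical one of Greibach (1968).

**Corollary 12** Fix $k\geq1$. Given a CDG of rank at most $k$ whose language is promised to have rank $0$ or rank $k$, it is undecidable which case holds.

**Proof** Let $\Sigma$ be the alphabet of $L_k$, and let $M\subseteq\Theta^*$ be a context-free language over a disjoint alphabet. With a new letter $\diamond$, Lemma 5(2) constructs a CDG of rank at most $k$ for
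$$M\diamond\Sigma^*\ \cup\ \Theta^*\diamond L_k .$$
If $M=\Theta^*$, this language is regular. Otherwise, choose $w\notin M$. The left quotient by $w\diamond$ is $L_k$, so the rank is $k$ by Lemma 5(3). Universality of context-free languages is undecidable. ■

## 5. Free Word Order

Let $\mathrm{MIX}_m$ be the set of nonempty words over $\{a_1,\dots,a_m\}$ in which all letters occur equally often. These languages are the usual idealization of free word order. They are defined by $m-1$ independent equations, and it turns out that one pair of valencies can handle two of them.

**Theorem 13** For $m\ge2$, the rank of $\mathrm{MIX}_m$ is at least $\lfloor m/2\rfloor-1$ and at most $\lfloor m/2\rfloor+2$. The lower bound also holds for counter grammars with silent terminals.

**Proof** *Upper bound.* Put $r=\lfloor m/2\rfloor$. Split the $m-1$ differences $|w|_{a_i}-|w|_{a_m}$ into two vectors $\varphi_1(w),\varphi_2(w)\in\mathbb Z^r$, padding with a zero if needed.

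Take a linear grammar with rules $S\to aSb$, $S\to ab$ and $S\to acb$, for all letters $a,b,c$. Let $f$ be the word $ab$ or $acb$ contributed by a rule. We use $r+2$ counters. For all integers $o,o'\in[-3,3]$, include a copy of the rule in which

- $a$ has effect $(\varphi_1(f)+o\mathbf 1,\ o,\ g)$, where $g$ is the sum of the first $r+1$ coordinates;
- $b$ has effect $(\varphi_2(f)+o'\mathbf 1,\ o',\ 0)$;
- $c$, if present, has effect $0$.

The last counter is a controlling counter, as in Czerwiński and Orlikowski (2021). In the left half of the sentence it equals the sum of the other counters, and afterwards it never changes. So in a run, all counters are zero at the middle. This gives $\varphi_1(w)=0$, and the final values then give $\varphi_2(w)=0$.

Conversely, let $w\in\mathrm{MIX}_m$. In each half, choose the offsets so that counter $r+1$ is always the least number in $\mathbb N$ that keeps the first $r$ counters nonnegative. This number changes by at most 3 at each step, and it is zero at the end of each half. We obtain a run, and Lemma 5(2) applies.

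*Lower bound.* Suppose that $\mathrm{MIX}_m\in\mathcal E_j$. Consider the words made of $6m$ blocks, each followed by $\#$, where block $i$ is a power of the letter whose index is congruent to $i$ modulo $m$. Let $K$ consist of those whose letters, apart from $\#$, form a word of $\mathrm{MIX}_m$. By Lemma 5(3), $K\in\mathcal E_j$.

The vectors of block lengths of $K$ are the nonzero points of $V\cap\mathbb N^{6m}$, for a subspace $V$ spanned by these points. Finitely many proper affine subspaces of $V$ cannot cover them. As in Step 1 above, some run $\rho$ therefore has extensions $\rho_1,\dots,\rho_h$ whose increments of block lengths $\Delta_1,\dots,\Delta_h$ span $V$.

Descend from the root of $\rho$, always to a child with the most symbols $\#$. Stop at the first node $v$ with at most $4m$ of them. It has more than $2m$.

At most two blocks have both inner slots and other slots. At least $2m$ consecutive blocks have only inner slots. At least $2m-1$ cyclically consecutive blocks have no inner slot. Each of the last two groups involves every letter.

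Let $I_i\in\mathbb N^m$ count the letters that $\rho_i$ inserts in inner slots, and let $D$ be the dimension of the span of the $I_i$ modulo $\mathbf 1$. Suppose that $\sum\nu_i\iota_i=0$, with $\nu=\lambda-\mu$. The sentences of a $(\lambda,\mu)$-mix and of a $(\mu,\mu)$-mix both belong to $K$. So the difference $\sum\nu_iI_i$ of their letter counts is a multiple of $\mathbf 1$. Hence $D\le2j$.

On the other hand, fix a letter $a_p$. The space $V$ contains the vector equal to $1$ on one entirely inner block of $a_p$, to $-1$ on one entirely outer block of $a_p$, and to $0$ elsewhere. Write it as $\sum\nu_i\Delta_i$ with rational $\nu_i$. Then $\sum\nu_iI_i$ is the $p$-th unit vector, except possibly in the coordinates of the two boundary blocks. So the $I_i$ and two unit vectors together span $\mathbb Q^m$, and $D\ge m-3$. Thus $2j\ge m-3$, which is the stated bound. ■

## 6. Parsing

Here the grammar is fixed and $n$ is the length of the sentence. We use the theorem of Valiant (1975) in the following form. Fix a context-free grammar and $\epsilon>0$. Given an acyclic graph with $N$ vertices and arcs labelled by terminals, one can find in time $O(N^{\omega+\epsilon})$ all pairs of vertices joined by a path whose label the grammar generates. This is his transitive closure algorithm for upper triangular matrices.

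**Theorem 14** For every CDG $G$ of rank $k$ and every $\epsilon>0$, membership in $L(G)$ can be decided in time $O(n^{\omega(k+1)+\epsilon})$.

**Proof** Let $\Delta$ bound the lengths of the potentials. The vertices of the graph are the pairs $(i,x)$ with $0\le i\le n$ and $x\in\{0,\dots,\Delta n\}^k$.

For each type $\alpha^P$ of the $i$-th word, draw an arc labelled $\alpha$ from $(i-1,x)$ to $(i,x')$ whenever $P$ leads from $x$ to $x'$ without making a counter negative. This graph is acyclic and has $O(n^{k+1})$ vertices.

By the proof of Lemma 5(1), the strings of basic types that reduce to $S$ form a context-free language. The sentence belongs to $L(G)$ exactly when such a string labels a path from $(0,0)$ to $(n,0)$. ■

We take the *Clique hypothesis* in the following form. For every $\epsilon>0$ and all sufficiently large $t$, cliques of size $t$ in graphs with $N$ vertices cannot be detected in time $O(N^{(\omega/3-\epsilon)t})$. Abboud et al. (2018) used the hardness of clique detection to show that the exponent $\omega$ is optimal for context-free grammars, that is, for rank 0.

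**Theorem 15** For every $k\ge2$, there is a simple 2-star CDG $G_k$ of rank at most $k$ with the following property. For each fixed $c\geq1$, detecting a clique of size $3(k-1)c$ reduces in time $O(N^{c+4})$ to membership in $L(G_k)$ of one sentence of length $O(N^{c+4})$.

Consequently, under the Clique hypothesis, $L(G_k)$ cannot be recognized in time $O(n^\beta)$ for any $\beta<\omega(k-1)$.

The reduction is given in Appendix A. For the consequence, we may assume $\beta\ge1$. We then detect cliques of size $t=3(k-1)c$ in time $O(N^{(c+4)\beta})$. As $c$ grows, $(c+4)\beta/t$ tends to $\beta/(3(k-1))$, which is less than $\omega/3$.

## 7. Conclusion

The number of dual pairs of valencies is a proper measure of CDG languages. It defines a strict hierarchy, even on simple 2-star grammars and even when words may be erased. An inference method meant to cover all CDG languages must therefore be able to introduce arbitrarily many valencies.

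Two gaps remain. The rank of $\mathrm{MIX}_m$ is determined only up to four possible values. The parsing exponent lies between $\omega(k-1)$ and $\omega(k+1)$, and the lower bound is conditional. Our lower bounds on rank also rely on counters never being tested for zero, so they do not apply to extensions of CDG with barriers.

## Appendix A. Proof Details

**Proof of Lemma 5** (1) The rules $\mathbf L$, $\mathbf I$ and $\mathbf\Omega$ concatenate potentials without inspecting them. The rules $\mathbf D$ do not inspect basic types. Read each dual pair as a pair of brackets. A string of types then reduces to $S$ exactly when its basic types reduce to $S$ and its concatenated potential is well bracketed for each pair.

Only finitely many basic types arise from the lexicon by removing arguments. So the reduction rules, read backwards, form a context-free grammar.

For each entry $a\mapsto\alpha^P$, let $\alpha$ produce a terminal with label $a$ and effect $0$, followed by one silent terminal for each valency of $P$. An opening valency adds 1 to the counter of its pair, and a closing valency subtracts 1. A string is balanced exactly when its potential is well bracketed.

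(2) Put the grammar in Greibach normal form, with rules $A\to\gamma$, $A\to\gamma B$ and $A\to\gamma BC$. Give the label of $\gamma$ the types $[A]^P$, $[A/B]^P$ and $[A/C'/B]^P$ respectively, where $C'$ is a new copy of $C$. Also give it the same types with head $A'$.

For each counter $i$, the potential $P$ contains $\delta(\gamma)_i$ copies of $\nearrow d_i$ if this number is positive, and $-\delta(\gamma)_i$ copies of $\searrow d_i$ otherwise. By the description in (1), the language is unchanged. No argument is iterated, and consecutive arguments are distinct.

(3) Take a transducer whose moves read at most one letter and write at most one letter. Interleave each terminal string with the moves of an accepting computation on its label, merging each nonsilent terminal with the move that reads it. The resulting strings form a context-free language. Label each symbol by its output, and keep the original effects. Moves that read nothing have effect $0$. ■

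**Proof of Lemma 7** Label each node of a run by its rule and by the counter values on entering and on leaving it. At a binary node, also record the value between its two children. Compare labels by equality of rules and componentwise order of values. By Dickson's lemma, this is a well-quasi-order.

By the theorem of Kruskal (1960), homeomorphic embedding of ordered trees with these labels is a well-quasi-order. So $T$ has a finite subset $T_0$ such that every $\rho'\in T$ contains an embedded $\rho\in T_0$.

Let $v\mapsto v'$ be the embedding. The nodes $v$ and $v'$ have the same rule, and the $i$-th child of $v$ is sent into the subtree at the $i$-th child of $v'$.

If $v$ is the root of $\rho$, let $\hat v$ be the root of $\rho'$. If $v$ is the $i$-th child of $u$, let $\hat v$ be the $i$-th child of $u'$. The nodes $\hat v$ and $v'$ have the same nonterminal, so the part of $\rho'$ between them is a context. Inserting these contexts into $\rho$ gives $\rho'$.

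The excess after the first slot of $v$ is the difference between the entry values of $v'$ and $v$. After the second slot, it is $0$ if $v$ is the root. If $v$ is the first child of $u$, it is the difference between the middle values of $u'$ and $u$. If $v$ is the second child, it is the difference between their exit values. All these vectors are nonnegative. ■

**Proof of Theorem 15**

*The grammar.* An *item* has the form $(\,w\,1^e\,)$, where $w$ is a word over the letters $\oplus_i,\ominus_i$ for $1\le i\le k$. A *list* is a sequence of items that starts with $\triangleleft$ or $\triangleright$ and ends with $\dashv$. It is *opening* in the first case and *closing* in the second.

Each letter $\oplus_i$ or $\ominus_i$ labels two terminals. The *active* one adds 1 to counter $i$ or subtracts 1 from it, respectively. The *inert* one has effect $0$, as do all other terminals.

Let $Z$ be the regular set of sequences of inert items, and $Y$ the set of strings of active terminals. Define the regular sets
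$$P_\triangleleft=\triangleleft\,Z\,(\,Y,\qquad P_\triangleright=\triangleright\,Z\,(\,Y,\qquad Q=\ )\,Z\dashv .$$
Take the nonempty strings derived from $D$ by
$$D\to\varepsilon\mid P_\triangleleft\,E\,Q\,D,\qquad E\to1E1\mid Q\,D\,P_\triangleright .$$

A derivation pairs opening and closing lists as brackets. It activates exactly one item in each list, and it requires the same number $e$ in the active items of paired lists. Let $G_k$ be the CDG given by Lemma 5(2).

*Encoding vertices.* Put $r=k-1$ and $t=3rc$. Let the input be a graph without loops on the vertices $0,\dots,N-1$. We use the construction of Behrend (1946), in the way Abboud et al. (2014) do for cliques.

Write a vertex $u$ with $c$ digits $u_0,\dots,u_{c-1}$ in base $q=\lceil N^{1/c}\rceil$, and put
$$f(u)=\sum_{s<c}u_s(tq)^s+\Big(\sum_{s<c}u_s^2\Big)(tq)^c .$$
These numbers are less than some $F=O(N^{1+2/c})$.

Suppose that the values of $f$ on $t-2$ vertices, not necessarily distinct, add up to $(t-2)f(u)$. No carries occur in the first $c$ digits. So the digit vectors of these vertices have mean $(u_s)_s$, and their squared norms have mean $\sum_s u_s^2$. Their variance is zero, so all these vertices equal $u$.

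*Arranging the lists.* Index the members of the desired clique by the triples $(g,\ell,h)$ with $1\le g\le3$, $1\le\ell\le r$ and $1\le h\le c$. We call $g$ the *group* of the index.

For each unordered pair of indices, we create an opening list belonging to one index and a closing list belonging to the other. The sentence has six zones, in the following order.

| Zone | Lists |
|---|---|
| $1^+$ | pairs within group 1, then opening lists for pairs between groups 1 and 3 |
| $1^-$ | opening lists for pairs between groups 1 and 2 |
| $2^+$ | closing lists for pairs between groups 1 and 2, then pairs within group 2 |
| $2^-$ | opening lists for pairs between groups 2 and 3 |
| $3^+$ | closing lists for pairs between groups 2 and 3, then pairs within group 3 |
| $3^-$ | closing lists for pairs between groups 1 and 3 |

The two lists of a pair within a group are adjacent. Between two groups, the closing lists appear in the reverse order of the opening lists. Thus the intended pairing is the bracket pairing.

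Every list in the zones $g^+$ and $g^-$ belongs to an index of group $g$. Each index has $n^+=2rc-1$ lists in its positive zone and $n^-=rc$ lists in its negative zone, which makes $t-1$ in all. Declare one of them *distinguished*.

*The items.* Number the ordered edges of the graph. Each list has one item $(\,w\,1^e\,)$ for each ordered edge $e$. This item *selects* the first endpoint of $e$ in an opening list, and the second endpoint in a closing list.

Consider an item that selects $u$ in a list belonging to $(g,\ell,h)$. Put $\sigma=-(t-2)f(u)$ if the list is distinguished, and $\sigma=f(u)$ otherwise. With $B=t^2F$, define

$$w=\oplus_\ell^{A}\,\oplus_k^{\,n^-B^c-A},\qquad A=(n^-tF+\sigma)B^{h-1}\qquad\text{in zone }g^+,$$

$$w=\ominus_\ell^{A}\,\ominus_k^{\,n^+B^c-A},\qquad A=(n^+tF-\sigma)B^{h-1}\qquad\text{in zone }g^-.$$

In both cases $0\le A\le B^c$, and $B^c=O(N^{c+2})$. There are $O(N^2)$ items. So the sentence has length $O(N^{c+4})$ and can be written within the same time bound.

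*Correctness.* Fix a choice of active items. For an index $i$, let $S_i$ be the sum of the values $\sigma$ over its lists. Then $|S_i|<B$.

Whatever the choice, the zones $g^+$ and $g^-$ together leave the sum of all counters unchanged. So in a balanced string, all counters are zero after each zone $g^-$. Conversely, if they are zero at these three places, the string is balanced, because the counters only rise in positive zones and only fall in negative zones.

The net effect of the zones $g^+$ and $g^-$ on counter $\ell\le r$ is
$$\sum_{h=1}^c B^{h-1}S_{(g,\ell,h)} .$$
Since $|S_i|<B$, this vanishes exactly when each term does. If it vanishes for every $\ell\le r$, the net effect on counter $k$ vanishes too. Thus the string is balanced exactly when $S_i=0$ for all $i$. By the property of $f$, this means that all lists of each index select the same vertex.

Paired lists select the two endpoints of one edge. Hence the sentence belongs to $L(G_k)$ exactly when vertices can be assigned to the $t$ indices so that any two are adjacent. As the graph has no loops, this is a clique of size $t$. ■
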